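# A Short Proof of Last-Iterate Convergence in Imperfect Information Extensive-Form Games under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit last-iterate convergence in two-player zero-sum imperfect information extensive-form games (IIEFGs) with bandit feedback. Zhao et al. (2025) showed that mirror descent with a negentropy weighted by a virtual transition has Nash equilibrium gap $\widetilde{\mathcal O}(k^{-1/8})$ in episode $k$, with high probability. Their proof tracks a moving regularized equilibrium and bounds six weighted error sums. We give a short proof for the same algorithm that uses one fixed comparator, one exponential moment inequality and a geometric series. The resulting bound is also sharper. With probability at least $1-\delta$, the gap is at most
$$23\sqrt{H\max\{X,Y\}\,\big(XA+YB+H\log(1/\delta)\big)}\;k^{-1/8},$$
where $H$ is the horizon, $X,Y$ are the numbers of information sets and $A,B$ are the numbers of actions.

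## 1 Introduction

IIEFGs model sequential competition in which each player sees only part of the state, as in poker. When the game is unknown, a Nash equilibrium (NE) has to be learned from sampled play. Regret minimization achieves this with nearly optimal sample complexity (Bai et al., 2022; Fiegel et al., 2023), but it certifies only the average of the past policies. A *last-iterate* guarantee certifies the policies actually being played.

Zhao et al. (2025) gave the first such finite-time guarantee for IIEFGs with bandit feedback, building on the matrix game analysis of Cai et al. (2023). Both proofs measure the distance from the iterate to the equilibrium of a regularized game. That equilibrium moves in every episode, because the regularization weakens and the feasible set grows. The proofs therefore need a perturbation analysis of equilibria. They also need concentration bounds for three random sums, and estimates for products of varying contraction factors. This raises a question:

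*Can the same guarantee be proved without following the regularized equilibrium?*

We show that it can. Our contributions are as follows.

- **A shorter proof.** To analyze episode $k$, we compare all iterates in episodes $k/2,\dots,k$ with one deterministic profile. The two players' realized losses sum to $H$ on every trajectory, so the sampling noise enters through a single nonnegative linear form in the loss estimator. A one-episode moment inequality then reduces the analysis to a deterministic recursion with a constant contraction factor.
- **A stronger bound.** For the same algorithm and parameters, we obtain a one-term bound with an explicit constant, valid for all $k\ge1$. It implies the main theorem of Zhao et al. (2025), and it lowers their leading factor $X+Y$ to $\sqrt{H\max\{X,Y\}}$.

Beyond elementary inequalities, the only outside result we use is the minimax theorem.

## 2 Related Works

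### 2.1 Partially Observable Markov Games (POMGs)

Under perfect recall, the sequence form makes the value bilinear in the two policies (von Stengel, 1996). For bandit feedback, Kozuno et al. (2021) combine online mirror descent (OMD) with the implicit exploration estimator of Kocák et al. (2014) and Neu (2015). Bai et al. (2022) and Fiegel et al. (2023) improve the dependence on the game size by reweighting the regularizer along the tree. These guarantees concern averaged policies. Our Lemma B.3 is a whole-trajectory form of Neu's exponential moment bound. The single-player version of identity (10) below also appears in his analysis.

### 2.2 Last-iterate Convergence Learning in Games

Lee et al. (2021) and Liu et al. (2023) prove last-iterate rates for IIEFGs with full-information feedback. With bandit feedback, the works closest to ours are Cai et al. (2023) and Zhao et al. (2025). The algorithm, its parameters and the idea of contracting a divergence by regularization are theirs.

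Faster rates are now known for other algorithms (Cai et al., 2025; Fiegel et al., 2025; 2026; Maiti et al., 2026; Zhang, 2026), and several of these analyses also avoid a moving equilibrium. Fiegel et al. (2025) hold the regularization constant, tuned to a known number of rounds, and obtain an $L^2$ bound for matrix games. Fiegel et al. (2026) obtain $\widetilde{\mathcal O}(k^{-1/4})$ with high probability, also for IIEFGs, using a log-barrier and a dual-norm analysis that they describe as long. Zhang (2026) analyzes a log-barrier method for Markov games through a reference policy driven by exact payoffs. These results do not cover the entropy-based algorithm studied here. In our argument the algorithm keeps its decaying regularization, and only the comparator is frozen.

Recursions on moment generating functions are an established tool in stochastic optimization. We take this device from Harvey et al. (2019) and Cutler et al. (2021).

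## 3 Preliminaries

**Partially Observable Markov Games.** An episode has $H$ steps and starts from a random state. At step $h$, the state $s_h$ lies in a finite set $\mathcal S_h$. The max-player sees an information set (infoset) $x_h=x(s_h)\in\mathcal X_h$ and draws $a_h\sim\mu(\cdot|x_h)$ from $\mathcal A$. The min-player sees $y_h=y(s_h)\in\mathcal Y_h$ and draws $b_h\sim\nu(\cdot|y_h)$ from $\mathcal B$. They receive $r_h$ and $-r_h$, where $r_h\in[0,1]$ has mean $\bar r(s_h,a_h,b_h)$. The law of the next state depends on $(s_h,a_h,b_h)$. We write $X,Y,A,B$ for the sizes of $\mathcal X=\bigcup_h\mathcal X_h$, $\mathcal Y=\bigcup_h\mathcal Y_h$, $\mathcal A$ and $\mathcal B$.

**Perfect Recall and Tree Structure.** Each state determines the path leading to it, and each infoset determines its owner's earlier infosets and actions. For $x\in\mathcal X_h$ with $h<H$, let $C(x,a)\subseteq\mathcal X_{h+1}$ be the set of children of $(x,a)$. It is nonempty, since play continues until step $H$.

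**Sequence-form Representations.** Let $\mu(x,a)$ be the product of the max-player's action probabilities along the history ending in $(x,a)$. Define $\nu(y,b)$ likewise, and put
$$\mathcal E=(\mathcal X\times\mathcal A)\sqcup(\mathcal Y\times\mathcal B),\qquad N=|\mathcal E|=XA+YB,\qquad M=\max\{X,Y\}.$$
Since $H\le\min\{X,Y\}$, we have $2H\le N$.

A profile $\xi=(\mu,\nu)$ is a vector in $[0,1]^{\mathcal E}$. The set $\Pi$ of profiles consists exactly of the nonnegative vectors satisfying
$$\sum_a\mu(x,a)=1\quad(x\in\mathcal X_1),\qquad \sum_{a'}\mu(x',a')=\mu(x,a)\quad(x'\in C(x,a)),\tag{1}$$
and the same equations for $\nu$. Under $\xi$, the triple $(s,a,b)$ is reached with probability $P(s)\,\mu(x(s),a)\,\nu(y(s),b)$, where $P(s)$ is the product of the chance probabilities leading to $s$.

**Losses.** The loss vector $c\in[0,1]^{\mathcal E}$ of an episode has $c(x_h,a_h)=1-r_h$ and $c(y_h,b_h)=r_h$ on the $2H$ visited pairs. It is zero elsewhere. Under $\xi$,
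$$\sum_e c(e)=H,\qquad \mathbb E[c(e)]=\xi(e)\,g_\xi(e),\tag{2}$$
where
$$g_\xi(x,a)=\sum_{s:\,x(s)=x}\sum_bP(s)\,\nu(y(s),b)\,(1-\bar r(s,a,b)),\qquad g_\xi(y,b)=\sum_{s:\,y(s)=y}\sum_aP(s)\,\mu(x(s),a)\,\bar r(s,a,b).$$
The value $g_\xi(e)$ does not depend on the policy of the owner of $e$. Choosing that policy so that $\xi(e)=1$ in (2) shows that $0\le g_\xi(e)\le1$.

**Learning Objective.** Let $V^{\mu,\nu}\in[0,H]$ be the expected total reward. For profiles $u=(\mu',\nu')$ and $\xi=(\mu,\nu)$, set
$$\Gamma(u,\xi):=V^{\mu,\nu'}-V^{\mu',\nu}=\langle u,g_\xi\rangle-H,\qquad \mathrm{NEGap}(u):=\max_{\xi\in\Pi}\Gamma(u,\xi).\tag{3}$$
The function $\Gamma$ is affine in each argument, with $|\Gamma|\le H$ and $\Gamma(\xi,\xi)=0$. The goal is to bound $\mathrm{NEGap}(\xi^k)$ for the profile $\xi^k=(\mu^k,\nu^k)$ played in episode $k$.

**Information Available to the Players.** Each player knows her own infoset tree and observes only her own infosets, actions and rewards. The players neither communicate nor share randomness.

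**Additional Notations.** Operations on vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $0\log0=0$. We write $\mathbb E^{t-1}$ for expectation conditional on the first $t-1$ episodes.

## 4 Algorithm

This section restates Algorithms 1 and 2 of Zhao et al. (2025). All statements and numbers cited from that paper refer to its anonymous review version.

### 4.1 OMD with Virtual Transition Weighted Negentropy

Section 4.2 defines weights $p\in(0,1]^{\mathcal E}$. The regularizer and its Bregman divergence are
$$\psi(\xi)=\langle p\xi,\log(p\xi)\rangle,\qquad D(u,\xi)=\big\langle p,\;u\log(u/\xi)-u+\xi\big\rangle\ge0.$$
Let $\Pi^t$ be the set of profiles with $\mu(a|x)\ge\frac1{At}$ and $\nu(b|y)\ge\frac1{Bt}$ everywhere. These constraints are linear in sequence form, so $\Pi^1\subseteq\Pi^2\subseteq\cdots$ are convex and compact. Every coordinate of a profile in $\Pi^t$ is at least $(Nt)^{-H}$.

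> **Algorithm 1** (both players)
>
> Set $\eta_t=t^{-5/8}$, $\gamma_t=t^{-3/8}$ and $\varepsilon_t=t^{-1/8}$. Let $\xi^1$ be the uniform profile.
>
> In episode $t=1,2,\dots$, play $\xi^t$, incur the loss vector $c^t$, and compute
> $$\hat g^t=\frac{c^t}{\xi^t+\gamma_t\mathbf 1},\qquad \hat\ell^t=\hat g^t+\varepsilon_t\,p\log(p\xi^t),\qquad \xi^{t+1}=\arg\min_{z\in\Pi^{t+1}}\ \eta_t\langle z,\hat\ell^t\rangle+D(z,\xi^t).$$

The minimization splits into one problem per player, and each problem uses only that player's observations. Zhao et al. leave the three exponents symbolic in their pseudocode. The values above are those used in the proof of their Theorem 5.1, and they agree with Cai et al. (2023).

### 4.2 Virtual Transition

> **Algorithm 2** (max-player; the min-player is symmetric)
>
> *Backward pass.* Set $n(x)=1$ on $\mathcal X_H$. At earlier steps, set $d(x,a)=\sum_{x'\in C(x,a)}n(x')$ and $n(x)=\max_ad(x,a)$.
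>
> *Forward pass.* With $n_0=\sum_{x\in\mathcal X_1}n(x)$, set $p(x)=n(x)/n_0$ on $\mathcal X_1$. For $x'\in C(x,a)$, set $p(x')=p(x)\,n(x')/d(x,a)$.
>
> *Return* the weights $p(x,a)=p(x)$.

The analysis uses only two properties of these weights: $1/M\le p\le1$, and $\langle p,\xi\rangle=2H$ on $\Pi$. Both are proved in Appendix A.

## 5 Analysis

### 5.1 Upper Bound of Last-iterate Convergence

**Theorem 5.1.** *Suppose both players run Algorithm 1. For every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{NEGap}(\mu^k,\nu^k)\le23\sqrt{HM\big(N+H\log(1/\delta)\big)}\;k^{-1/8}.\tag{4}$$

Theorem 5.1 of Zhao et al. (2025) states that the gap is $\mathcal O(\Lambda_k)$ with probability $1-\widetilde{\mathcal O}(\delta)$. Here, with $\iota_k=\log(XAk/\delta)+\log(YBk/\delta)$,
$$\begin{aligned}\Lambda_k={}&\Big[N^{\frac12}k^{-\frac18}+N^{\frac12}Hk^{-\frac38}+(X^2A+Y^2B)^{\frac12}k^{-\frac14}+(X+Y)^{\frac14}Hk^{-\frac18}\Big](X+Y)\,\iota_k\log^{\frac12}k\\&+k^{-\frac18}H\big(\log(XA)+\log(YB)\big)+(XAB+YBH)/k.\end{aligned}$$
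Our theorem implies theirs, simultaneously for all episodes.

**Corollary 5.2.** *With probability at least $1-\delta$, we have $\mathrm{NEGap}(\mu^k,\nu^k)\le20\Lambda_k$ for all $k\ge1$.*

*Proof.* For $k=1$, the gap is at most $H\le\Lambda_1$. For each $k\ge2$, apply (4) with $\delta/k^2$ in place of $\delta$. These failure probabilities sum to less than $\delta$.

Since $\iota_k\ge\log(k^2/\delta)\ge1$, we have $N+H\log(k^2/\delta)\le2N\iota_k^2$. Also $HM\le XY\le(X+Y)^2/4$. The gap is therefore at most $\frac{23}{\sqrt2}(X+Y)N^{1/2}\iota_kk^{-1/8}$. This is at most $20$ times the first term of $\Lambda_k$, because $23/\sqrt2<20\sqrt{\log2}$. ∎

**Proof Sketch of Theorem 5.1.** The complete proof is in Appendix B. The bound is trivial for $k<N^4$, so fix $k\ge N^4$. Take the equilibrium of the game regularized at the final level $\varepsilon_k$, and add a little uniform play. The resulting profile $u$ is feasible in every episode $t\ge k/2$.

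In one OMD step, the only sampled term in the bound on $D(u,\xi^{t+1})$ is $\eta_t\langle u+2\gamma_t\mathbf 1,\hat g^t\rangle$. Implicit exploration lets us replace $\hat g^t$ by the true loss inside an exponential moment. For $\beta=k^{1/4}/(5H)$, the numbers $U_t=\beta^{-1}\log\mathbb E\,e^{\beta D(u,\xi^t)}$ then satisfy
$$U_{t+1}\le(1-k^{-3/4})\,U_t+\frac Nk\Big(8+k^{-3/4}(k-t)\Big).$$
The term in $k-t$ is the whole cost of freezing the comparator. It is harmless because the recursion forgets its past after about $k^{3/4}$ episodes. Summing gives $U_k=\mathcal O(Nk^{-1/4})$. Markov's inequality and Cauchy–Schwarz then yield (4).

### 5.2 Comparison with the Previous Analysis

Both proofs use a one-step OMD inequality, the lower bound on $p$, and the small gap of a regularized equilibrium. The remaining steps compare as follows.

| Step | Zhao et al. (2025), in their numbering | This paper |
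|---|---|---|
| Motion of the regularized equilibrium | Perturbation analysis (Lemmas B.9–B.12) | Not needed; we only bound $\varepsilon_t-\varepsilon_k$ |
| Sampling error at the played profile | Azuma–Hoeffding (Lemmas B.4, B.13) | Removed by the identity $\sum_ec(e)=H$ |
| Other sampling errors | Two weighted random sums (Lemmas B.5, B.7, B.14, B.15) | One inequality for a single episode |
| Solving the recursion | Varying weights (Lemmas B.6, B.8, E.1, E.2) | A geometric series |

## 6 Conclusion

We have given a short, self-contained proof of the $k^{-1/8}$ last-iterate guarantee of Zhao et al. (2025), with an explicit constant and a better dependence on the game size. The regularization changes little during the period that the algorithm remembers, so one comparator suffices. It remains open whether this observation also shortens the analysis of the faster log-barrier methods, whose regularizer is unbounded.

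## References

Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. *NeurIPS*, 2025.

J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.

C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.

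N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

T. Kozuno, P. Ménard, R. Munos, and M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. *NeurIPS*, 2021.

C.-W. Lee, C. Kroer, and H. Luo. Last-iterate convergence in extensive-form games. *NeurIPS*, 2021.

M. Liu, A. Ozdaglar, T. Yu, and K. Zhang. The power of regularization in solving extensive-form games. *ICLR*, 2023.

A. Maiti, C. J. Zhang, K. Jamieson, J. H. Morgenstern, I. Panageas, and L. J. Ratliff. Efficient uncoupled learning dynamics with $\tilde O(T^{-1/4})$ last-iterate convergence in bilinear saddle-point problems over convex sets under bandit feedback. *AISTATS*, 2026.

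G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246, 1996.

Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026.

C. Zhao, Y. Cheng, J. Dong, B. Wang, and S. Li. Learning imperfect information extensive-form games with last-iterate convergence under bandit feedback. *ICML*, PMLR 267:77405–77440, 2025.

## A Properties of the Virtual Transition

The first two claims below are due to Zhao et al. (2025). We include proofs for completeness.

**Lemma A.1.** *We have $1/M\le p\le1$. Moreover, every $\xi\in\Pi$ satisfies $\langle p,\xi\rangle=2H$ and $0\le-\psi(\xi)\le\sqrt{2HN}\le N$.*

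*Proof.* Consider the max-player. By backward induction, $n(x)$ is at least $1$ and at most the number of step-$H$ infosets in the subtree rooted at $x$. Hence $n_0\le X$. For $x'\in C(x,a)$,
$$\frac{p(x')}{n(x')}=\frac{p(x)}{d(x,a)}\ge\frac{p(x)}{n(x)}.$$
It follows that $p(x)\ge n(x)/n_0\ge1/X$ for every $x$.

By construction, $\sum_{x\in\mathcal X_1}p(x)=1$ and $\sum_{x'\in C(x,a)}p(x')=p(x)$. Thus $p\le1$, and by (1) the vector $p\mu$ has mass $1$ at each step. The same holds for the min-player, so $\langle p,\xi\rangle=2H$.

Finally, $0\le-q\log q\le\sqrt q$ on $[0,1]$. Cauchy–Schwarz gives $-\psi(\xi)\le\sum_e\sqrt{p(e)\xi(e)}\le\sqrt{2HN}$. ∎

## B Proof of High-probability Last-iterate Convergence Rate

If $k<N^4$, the right side of (4) exceeds $\sqrt{HM}\ge H$, and there is nothing to prove. **Throughout this appendix, fix $k\ge N^4$**, so that $k\ge16$.

Put $m=\lceil k/2\rceil$ and $\lambda_t=\eta_t\varepsilon_t=t^{-3/4}$. For $m\le t\le k$, we have $t\ge8$ and $1/p\le N\le(2t)^{1/4}$. Therefore
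$$\gamma_t\le\tfrac12,\qquad\lambda_t\le\tfrac14,\qquad\eta_t\gamma_t=\tfrac1t,\qquad\frac{\eta_t}{2p}\le\gamma_t.\tag{5}$$

**Lemma B.1** (One step of OMD). *For $m\le t<k$ and $u\in\Pi^{t+1}$,*
$$D(u,\xi^{t+1})\le(1-\lambda_t)D(u,\xi^t)+\lambda_t\big(\psi(u)-\psi(\xi^t)\big)+\eta_t\big(\langle u+2\gamma_t\mathbf 1,\hat g^t\rangle-H\big)+\frac Nt.\tag{6}$$

*Proof.* Drop the index $t$, and put
$$q=p\xi,\qquad w=\eta\hat\ell/p=\eta\hat g/p+\lambda\log q,\qquad\tilde\xi=\xi e^{-w},\qquad\phi(w)=e^{-w}-1+w.$$
By the definition of $D$, every $z\in\Pi$ satisfies
$$D(z,\tilde\xi)=D(z,\xi)+\eta\langle z-\xi,\hat\ell\rangle+\langle q,\phi(w)\rangle.\tag{7}$$
Hence $\xi^{t+1}$ minimizes $D(\cdot,\tilde\xi)$ over the convex set $\Pi^{t+1}$. First-order optimality gives
$$D(u,\tilde\xi)-D(u,\xi^{t+1})=D(\xi^{t+1},\tilde\xi)+\big\langle p\log(\xi^{t+1}/\tilde\xi),\,u-\xi^{t+1}\big\rangle\ge0.$$
It therefore suffices to bound the right side of (7) at $z=u$.

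For the last term, Taylor's theorem gives $\phi(w)\le\frac12w^2\max\{1,e^{-w}\}$. Consider one coordinate, and recall that $0<q\le1$.

- If $w\ge0$, then $w\le\eta\hat g/p$. By $\xi\hat g\le1$ and (5), we get $q\phi(w)\le\eta^2\xi\hat g^2/(2p)\le\eta\gamma\hat g$.
- If $w<0$, then $|w|\le\lambda\log(1/q)$. So $q\phi(w)\le\lambda^2q^{1-\lambda}\log^2q\le\lambda^2\le1/t$, because $q^{3/4}\log^2q\le(8/(3e))^2<1$.

Summing over coordinates,
$$\langle q,\phi(w)\rangle\le\eta\gamma\langle\mathbf 1,\hat g\rangle+N/t.\tag{8}$$

The linear term of (7) can be computed exactly. Since $\langle p,u\rangle=\langle p,\xi\rangle$,
$$\langle u-\xi,\,p\log q\rangle=\psi(u)-\psi(\xi)-D(u,\xi).\tag{9}$$
Since $\langle\xi+\gamma\mathbf 1,\hat g\rangle=\sum_ec(e)=H$ by (2),
$$\langle u-\xi,\hat g\rangle=\langle u+\gamma\mathbf 1,\hat g\rangle-H.\tag{10}$$
Substituting (8)–(10) into (7) proves (6). ∎

**Lemma B.2** (A fixed comparator). *There is a deterministic $u\in\Pi^m$ such that, for all $\xi\in\Pi$,*
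$$\Phi(u,\xi):=\Gamma(u,\xi)+\varepsilon_k\big(\psi(u)-\psi(\xi)\big)\le2\gamma_k.$$

*Proof.* The minimax theorem (Sion, 1958) gives $\min\max=\max\min$ for a continuous convex–concave function on a product of nonempty compact convex subsets of Euclidean spaces. It applies to $\Phi$ on $\Pi\times\Pi$. Since $\Phi(\xi,\xi)=0$, the max–min value is at most $0$. So some $u^\star\in\Pi$ satisfies $\Phi(u^\star,\xi)\le0$ for all $\xi$.

Let $u$ be the profile that, at each infoset, follows $u^\star$ with probability $1-1/m$ and plays uniformly otherwise. Then $u\in\Pi^m$. With $\rho=H/m\le N/k<1$, we have
$$u\ge(1-1/m)^Hu^\star\ge(1-\rho)u^\star.$$
Write $u=(1-\rho)u^\star+\rho u'$. The vector $u'$ is nonnegative and satisfies the affine equations (1), so $u'\in\Pi$. By (3) and Lemma A.1, $\Phi\le H+N\le2N$ everywhere. Convexity now gives
$$\Phi(u,\xi)\le\rho\,\Phi(u',\xi)\le2N^2/k\le2k^{-1/2}\le2\gamma_k.\qquad∎$$

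**Lemma B.3** (Exponential moment of one episode). *For every $t\ge1$ and every fixed $v\in[0,\gamma_t/(2H)]^{\mathcal E}$,*
$$\mathbb E^{t-1}\exp\langle v,\hat g^t\rangle\le\exp\langle v,g_{\xi^t}\rangle.$$

*Proof.* Drop the index $t$ and let $Z=\langle v,\hat g\rangle$. The vector $\hat g$ has at most $2H$ nonzero entries, each at most $1/\gamma$, so $0\le Z\le1$. Cauchy–Schwarz gives $Z^2\le2H\langle v^2,\hat g^2\rangle\le\gamma\langle v,\hat g^2\rangle$. Hence
$$e^Z\le1+Z+Z^2\le1+\langle v,\hat g+\gamma\hat g^2\rangle.$$
By (2) and $c^2\le c$, each coordinate satisfies
$$\mathbb E^{t-1}[\hat g+\gamma\hat g^2]\le g_\xi\,\frac{\xi(\xi+2\gamma)}{(\xi+\gamma)^2}\le g_\xi.$$
Thus $\mathbb E^{t-1}e^Z\le1+\langle v,g_\xi\rangle\le\exp\langle v,g_\xi\rangle$. ∎

### B.1 Contraction of the Bregman Divergence

Take $u$ from Lemma B.2, and define
$$D_t=D(u,\xi^t),\qquad\beta=\frac{k^{1/4}}{5H},\qquad U_t=\frac1\beta\log\mathbb E\,e^{\beta D_t}.$$

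**Lemma B.4.** $U_k\le50Nk^{-1/4}$.

*Proof.* Let $m\le t<k$. Then $u\in\Pi^m\subseteq\Pi^{t+1}$, so (6) holds. By (5), the vector $v=\beta\eta_t(u+2\gamma_t\mathbf 1)$ satisfies
$$0\le v\le2\beta\eta_t\le\frac{2\cdot2^{1/4}}{5H}\,\gamma_t\le\frac{\gamma_t}{2H}.$$
Multiply (6) by $\beta$, exponentiate, and apply Lemma B.3 to $v$. Using (3) and $2\eta_t\gamma_t\langle\mathbf 1,g_{\xi^t}\rangle\le2N/t$, we obtain
$$\begin{aligned}\frac1\beta\log\mathbb E^{t-1}e^{\beta D_{t+1}}&\le(1-\lambda_t)D_t+\lambda_t\big(\psi(u)-\psi(\xi^t)\big)+\eta_t\Gamma(u,\xi^t)+\frac{3N}t\\&=(1-\lambda_t)D_t+\eta_t\Phi(u,\xi^t)+\eta_t(\varepsilon_t-\varepsilon_k)\big(\psi(u)-\psi(\xi^t)\big)+\frac{3N}t.\end{aligned}$$

Lemma B.2 gives $\eta_t\Phi(u,\xi^t)\le2\eta_t\gamma_t\le N/t$. Lemma A.1 gives $\psi(u)-\psi(\xi^t)\le N$. By the mean value theorem and $t\ge k/2$,
$$0\le\eta_t(\varepsilon_t-\varepsilon_k)\le\tfrac18(k-t)\,t^{-7/4}\le\lambda_k(k-t)/k.$$
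Since $\lambda_t\ge\lambda_k$ and $D_t\ge0$, it follows that
$$\frac1\beta\log\mathbb E^{t-1}e^{\beta D_{t+1}}\le(1-\lambda_k)D_t+\frac Nk\big(8+\lambda_k(k-t)\big).$$
Jensen's inequality gives $\mathbb E\,e^{\beta(1-\lambda_k)D_t}\le(\mathbb E\,e^{\beta D_t})^{1-\lambda_k}$. Therefore
$$U_{t+1}\le(1-\lambda_k)U_t+\frac Nk\big(8+\lambda_k(k-t)\big).$$

Write $\kappa=k^{1/4}=k\lambda_k$. Unrolling from $t=m$, and using $k-m\ge k/3$,
$$U_k\le e^{-\kappa/3}U_m+\frac Nk\sum_{j\ge1}(1-\lambda_k)^{j-1}(8+\lambda_kj)=e^{-\kappa/3}U_m+\frac{9N}\kappa.$$

It remains to bound $U_m$. We have $u\le1$, $\xi^m\ge(Nk)^{-H}$ and $2H\le N\le\kappa$. Hence, on every outcome,
$$D_m=\langle pu,\log(u/\xi^m)\rangle\le2H^2\log(Nk)\le\tfrac52N\kappa\log\kappa\le N\kappa^2,$$
where the last step uses $\log\kappa\le\kappa/e$. So $U_m\le N\kappa^2$. Since $\kappa^3e^{-\kappa/3}\le(9/e)^3<37$, we conclude that $U_k\le46N/\kappa$. ∎

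### B.2 Proof of Theorem 5.1

Let $L=N+H\log(1/\delta)$. Apply Markov's inequality to $e^{\beta D_k}$ and use Lemma B.4. With probability at least $1-\delta$,
$$D_k\le U_k+\beta^{-1}\log(1/\delta)\le50Lk^{-1/4}.\tag{11}$$

For $a\ge0$ and $b>0$, we have $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$. This is an equality for $a=0$, and otherwise it follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$.

Fix any $\xi\in\Pi$. We have $g_\xi^2/p\le Mg_\xi$, and (3) gives $\langle z,g_\xi\rangle\le2H$ for all $z\in\Pi$. By Cauchy–Schwarz,
$$\langle\xi^k-u,g_\xi\rangle^2\le\Big\langle p,\big(\sqrt{\xi^k}-\sqrt u\big)^2\Big\rangle\Big\langle\frac{g_\xi^2}p,\big(\sqrt{\xi^k}+\sqrt u\big)^2\Big\rangle\le D_k\cdot2M\langle\xi^k+u,g_\xi\rangle\le8HMD_k.$$

Lemmas B.2 and A.1 give $\Gamma(u,\xi)\le2\gamma_k+\varepsilon_k\sqrt{2HN}$. On the event (11), since $L\ge N\ge2$,
$$\Gamma(\xi^k,\xi)=\Gamma(u,\xi)+\langle\xi^k-u,g_\xi\rangle\le\Big(2+\sqrt{2HN}+20\sqrt{HML}\Big)k^{-1/8}\le23\sqrt{HML}\;k^{-1/8}.$$
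The event (11) does not depend on $\xi$, so maximizing over $\xi\in\Pi$ proves (4). ∎
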